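# Harmonic Potential Field Guidance of a Separable Mobile Robot with Limited Steering and Torque: Finite-Time Convergence and Sharp Bounds on Reversals

Claude

*Autonomous unpublished manuscript*

*Abstract*: Masoud proposed a servo-level controller that makes a separable nonholonomic robot imitate the trajectory of a harmonic potential field (HPF) planner. His deviation result assumes a fully invertible actuation stage, which a car with a steering lock does not have. This paper removes that assumption and determines the cost of removing it. The robot is planar, can reverse, and has curvature limit $k$. It may have bounded torques, unknown inertia, and actuator noise below the torque limit. It starts at rest, rolls without slip, and its state is measured exactly. For the Dirichlet HPF, a switching feedback brings it from every initial pose to the target pose in finite time, within any prescribed distance $\delta$ of the HPF trajectory. If that trajectory has no corner and the robot starts aligned with it, the least possible number of reversals as $\delta\to0$ is

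$$\frac{1+o(1)}{4k\sqrt\delta}\int(|\kappa|+k)\sqrt{(|\kappa|-k)_+}\,ds,$$

where $\kappa$ is the curvature of the trajectory. The controller attains this number together with the least possible limiting path length. In all other cases the least number has order $1/\delta$, which the controller also attains. For the dynamic models its travel time has the optimal order in $\delta$.

Keywords: Harmonic potential, Navigation control, Bounded curvature, Reversals

**List of symbols**

| | |
|---|---|
| DDR, FSR | differential drive robot, front wheel steered robot |
| $\mathbf X,\theta,\mathbf P$ | position, orientation, and pose $(\mathbf X,\theta)$ |
| $\boldsymbol\lambda=[v\ \omega]^t$ | local velocity |
| $V,\Omega,\Gamma$ | potential, workspace, workspace boundary |
| $\rho,\kappa$ | guidance path and its curvature |
| $k,\delta$ | curvature limit, permitted deviation |
| $N,\mathcal L,T$ | number of reversals, distance driven, travel time |
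| $\Theta,J,\Lambda$ | quantities attached to $\rho$ in (4) |

## 1. Introduction

An HPF planner covers a cluttered workspace with trajectories that lead to a target [2]. A wheeled robot benefits from this only if it can stay close to them. In [1] a synchronizing signal is proposed for that purpose. Propositions 1 and 5 of [1] assert convergence for kinematic robots and for a dynamic DDR. Proposition 2 asserts that a kinematic robot can make its deviation arbitrarily small if its actuation stage is fully invertible. When inversion fails, Proposition 4 asserts only stability. Saturation, noise and parameter errors are examined by simulation.

Invertibility is a serious restriction. It lets the front wheel of a car approach a right angle, while the curvature of HPF trajectories is unbounded near saddle points. The proofs in [1] also omit the rate of change of $\arg(-\nabla V)$ when differentiating the heading error; see (24), (34) and (53) there. None of those propositions is used below.

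Related feedback results are as follows. In [3] a sliding mode controller tracks the gradient lines of a potential. In [4] an adaptive law navigates a holonomic robot with uncertain second-order dynamics. In [5] a kinematic unicycle with saturated inputs safely reaches a target position from almost every state. In [6] hybrid feedback removes deadlocks among discs for a kinematic unicycle that spins at a constant rate. Neither [5] nor [6] has a curvature limit. In [7,8] such a limit is met by designing a special field of bounded curvature in free space, and [8] obtains almost global finite-time convergence. These two methods do not track a given field that bends more sharply than the robot can.

Such tracking requires reversals. Shortest paths with reversals are described in [9]. In [10] it is shown that a reversing car can approximate any collision-free path, so the existence of an open-loop motion is known. The cost of nonholonomic approximation is estimated in [11,12] using tubes in the full configuration space. The deviation considered in [1] constrains position only, and it leads to a different law.

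This paper gives a feedback for the curvature-limited robot and proves lower bounds that hold for every controller. For a fixed start and $\delta\to0$, the optimal costs are the following, with $J$ the integral defined in (4).

| Guidance path and start | Reversals | Time (dynamic models) |
|---|---|---|
| no corner, aligned, curvature at most $k$ | $0$ | bounded |
| no corner, aligned, curvature somewhere above $k$ | $(J+o(1))\delta^{-1/2}$ | order $\delta^{-1/4}$ |
| a corner, or a misaligned start | order $\delta^{-1}$ | order $\delta^{-1/2}$ |

The main contribution is the second row, including its constant and a controller that attains it. To the best of my knowledge it is new. Three ingredients are borrowed: relay tracking of a velocity reference [3], chained path coordinates [13], and the three-arc turn [9].

## 2. HPF Trajectories: A Background

Let $\Omega\subset\mathbb R^2$ be a bounded domain and $\mathbf X_T\in\Omega$ the target. The Dirichlet HPF is harmonic in $\Omega\setminus\{\mathbf X_T\}$ and tends to $1$ at $\Gamma$. The point target is a logarithmic sink: $V-c_0\log|\mathbf X-\mathbf X_T|$ is harmonic near $\mathbf X_T$ for some $c_0>0$. By the maximum principle $V<1$. The sets $\{V\le V_0\}\cup\{\mathbf X_T\}$ with $V_0<1$ are compact in $\Omega$, and they exhaust it.

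A *guidance path* is a simple curve $\rho\subset\Omega$ from $\mathbf X_0$ to $\mathbf X_T$ made of finitely many regular pieces, each $C^4$ up to its ends. Consecutive pieces meet at *corners* with turning angles $\beta_i\in(0,\pi)$. Its length is $|\rho|$ and its total curvature is $\tau(\rho)=\int|\kappa|\,ds+\sum\beta_i$.

The *HPF trajectory* follows $-\nabla V$. If it starts at or reaches a critical point, it continues along any descending gradient line that leaves that point.

**Proposition-1:** The HPF trajectory from every $\mathbf X_0\ne\mathbf X_T$ is a guidance path. Both $|\rho|$ and $\tau(\rho)$ are bounded uniformly for $\mathbf X_0$ in a compact subset of $\Omega$.

*Proof:* Near any $\mathbf Y\ne\mathbf X_T$ there is a conformal coordinate $\zeta$ with $V=V(\mathbf Y)+\operatorname{Re}\zeta^\nu$ for some integer $\nu\ge1$. Gradient lines are level curves of $\operatorname{Im}\zeta^\nu$. Take a small box $|\operatorname{Re}\zeta^\nu|,|\operatorname{Im}\zeta^\nu|<\varrho$. The trajectory can leave it only at the level $V(\mathbf Y)-\varrho$ and cannot return, so it meets the box in at most one arc.

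In the $\zeta$-plane this arc has length at most $2\varrho^{1/\nu}$. If it misses the origin, its direction $\pi-(\nu-1)\arg\zeta$ varies monotonically by less than $\pi$. Otherwise it lies on an incoming ray and a different outgoing ray. These form either a straight line or a corner with angle in $(0,\pi)$. Near $\mathbf X_T$ there is a conformal coordinate with $V=c_0\log|\zeta|$. There we use a disc, in which the trajectory is a ray.

The map $\mathbf X=f(\zeta)$ multiplies length by at most $\sup|f'|$. It adds at most $\sup|f''/f'|$ times the $\zeta$-length to the total curvature. Covering a compact sublevel set by finitely many of these neighborhoods gives both uniform bounds. It also shows that there are finitely many pieces, each analytic up to its ends.

The trajectory has finite length and can be continued from any point other than $\mathbf X_T$, so it ends there. It is simple because $V$ decreases strictly along it. ∎

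The rest of the paper applies to any guidance path, whichever planner produced it.

## 3. The Two-stage Model with Actuator Limits

The stage that converts local motion to global motion is

$$\dot{\mathbf X}=v\,[\cos\theta\ \ \sin\theta]^t,\qquad\dot\theta=\omega.\tag{1}$$

The local velocity must satisfy

$$|v|\le v_m,\qquad|\omega|\le k|v|.\tag{2}$$

An FSR with wheelbase $L$ and steering lock $\phi_m$ has $k=\tan\phi_m/L$. For a DDR, (2) may be an imposed turning limit. We write $k=\infty$ when the second constraint is absent.

In the *kinematic* model, any $\boldsymbol\lambda$ satisfying (2) can be commanded. The *dynamic DDR* has the actuation stage

$$\mathbf M\dot{\boldsymbol\lambda}=\mathbf B(\mathbf U+\mathbf d),\qquad|\mathbf U|_\infty\le U_m,\quad|\mathbf d|_\infty\le d_m<U_m.\tag{3}$$

Here $\mathbf B$ is known and invertible, and $\mathbf d$ is unknown measurable noise. The constant matrix $\mathbf M$ is symmetric positive definite, and only an upper bound on its norm is known. This includes model (12) of [1].

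The *dynamic FSR* obeys the scalar version of (3), with $v$ in place of $\boldsymbol\lambda$. Its steering angle $\phi$ is commanded directly, and $\omega=v\tan\phi/L$. The torque limit may be arbitrarily small, provided it exceeds $d_m$.

## 4. Problem Statement

The robot starts at rest at $\mathbf P_0=(\mathbf X_0,\theta_0)$. The target pose $\mathbf P_T$ consists of $\mathbf X_T$ and the final direction of $\rho$. Let $\Delta\theta_0\in(-\pi,\pi]$ be the angle from $\theta_0$ to the initial direction of $\rho$.

A *$\delta$-motion* is a solution of (1), (2) that starts at $\mathbf P_0$, reaches or converges to $\mathbf P_T$, and satisfies $\operatorname{dist}(\mathbf X(t),\rho)\le\delta$ throughout. It is collision-free whenever $\delta<\operatorname{dist}(\rho,\Gamma)$. A *reversal* is a change of sign of $v$. A *stroke* is any part of a motion that contains no reversal.

The task is to generate a $\delta$-motion by feedback while keeping $N$, $\mathcal L$ and $T$ small. For $k<\infty$ the answer involves

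$$\Theta=|\Delta\theta_0|+\sum\beta_i,\qquad J=\int_\rho j(|\kappa|)\,ds,\qquad\Lambda=\int_\rho\max\{1,|\kappa|/k\}\,ds,\tag{4}$$

where

$$j(x)=\frac{(x+k)\sqrt{(x-k)_+}}{4k}.$$

Unless uniformity is stated, the positive constants $c,C$ and the $O$-terms may depend on $\rho$, $\theta_0$ and the robot, but not on $\delta$. We fix $K\ge k$ that bounds $|\kappa|$.

## 5. The Proposed Controller

The controller has two layers. A selector chooses short arcs, and a synchronizing signal executes each arc from rest to rest.

### 5.1 Arcs and the synchronizing signal

An arc is specified by a gear $g=\pm1$, a steering function $u(\mathbf P)$, and a function $D(\mathbf P)$ that measures the remaining progress. With $t$ measured from the start of the arc, put

$$v_r=g\min\{v_0,\ At,\ \sqrt{2AD(\mathbf P)}\},\qquad\omega_r=v_r\,u(\mathbf P).\tag{5}$$

The arc ends when $D=0$, and $\boldsymbol\lambda_r=0$ after the last arc. A kinematic robot is given $\boldsymbol\lambda=\boldsymbol\lambda_r$. A dynamic DDR is given

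$$\mathbf U=-U_m\operatorname{sgn}\big(\mathbf B^t(\boldsymbol\lambda-\boldsymbol\lambda_r)\big),\tag{6}$$

with the sign taken componentwise and solutions understood in the sense of Filippov. A dynamic FSR uses the scalar version of (6) and $\phi=\arctan(Lu)$.

There are three kinds of arc. A *straight* arc has $u=0$, and $D$ is the remaining distance. A *circular* arc has $u=\pm k$, and $D$ is the remaining angle divided by $k$. The third kind, the *guided* arc, is defined in path coordinates.

Let $\gamma:[0,s_e]\to\mathbb R^2$ be a piece of $\rho$, parametrized by arc length, with direction $\psi(s)$. Extend it slightly beyond both ends as an embedded $C^4$ curve, enlarging $K$ if needed. Near this curve write

$$\mathbf X=\gamma(s)+n\,\gamma'(s)^\perp,\qquad\alpha=\theta-\psi(s),\qquad h=1-\kappa(s)n.$$

In terms of the signed distance $d\sigma=v\,dt$ and the curvature $u=\omega/v$, equation (1) becomes

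$$\frac{ds}{d\sigma}=\frac{\cos\alpha}{h},\qquad\frac{dn}{d\sigma}=\sin\alpha,\qquad\frac{d\alpha}{d\sigma}=u-\frac{\kappa\cos\alpha}{h}.\tag{7}$$

For $|\alpha|<\pi/2$ put $p=h\tan\alpha$. A guided arc with constant parameter $w$ uses the feedback

$$u=\frac{\cos\alpha}{h}\left[\kappa+\frac{\cos^2\alpha}{h}\big(w+(\kappa'n+\kappa p)\tan\alpha\big)\right],\tag{8}$$

and $D=g(s_{\rm end}-s)$. Substituting (8) into (7) gives, exactly,

$$dn/ds=p,\qquad dp/ds=w.\tag{9}$$

If $|n|\le\delta$, $p=O(\sqrt\delta)$ and $w=O(1)$, then

$$u=\kappa(s)+w+O(\delta),\qquad ds/d\sigma=1+O(\delta),\qquad du/d\sigma=O(1).\tag{10}$$

### 5.2 Pivots and the coarse mode

A *loop* increases $\theta$ by an angle $\beta\le\pi$. Define $y\in(0,\beta)$ by $2\sin(y/2)=\sin(\beta/2)$. The robot drives forward with $u=k$ through the angle $(\beta-y)/2$. It then drives backward with $u=-k$ through $y$, and forward with $u=k$ through $(\beta-y)/2$. Mirror images decrease $\theta$. A *pivot* through $\beta$ consists of $\lceil\beta/(2k\delta)\rceil$ equal loops.

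The *coarse mode* divides $\rho$ into $\lceil|\rho|/\delta\rceil$ parts of equal length. The robot drives forward along their chords and pivots at every vertex, including the first and the last.

### 5.3 Cycles and the fine mode

In the *fine mode* the robot pivots only at $\mathbf X_0$ and at the corners, to align with the next piece. It crosses each piece by guided arcs. Put

$$\varepsilon=\delta^{1/10},\qquad m=\lceil1/\varepsilon\rceil.$$

Decisions are made at states with $s=s_0<s_e$ and $n=p=0$.

**Rule 1.** If $|\kappa|\le k$ on an interval to the right of $s_0$, drive forward with $w=0$ to the end of the maximal such interval in $[s_0,s_e]$.

If Rule 1 does not apply, then $\kappa_0=|\kappa(s_0)|\ge k$. Suppose $\kappa(s_0)>0$; otherwise reverse the signs of $n,p,w$ in what follows. Set

$$a=\kappa_0-k+\varepsilon^2,\qquad b=\kappa_0+k-\varepsilon^2,\qquad q=1/a-1/b.\tag{11}$$

A *cycle* with slopes $p_1,p_2\ge0$ starts at $p=0$ and has three guided arcs:

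1. forward with $w=-a$ until $p=-p_1$;
2. backward with $w=-b$ until $p=p_2$;
3. forward with $w=-a$ until $p=0$.

By (9), their increments in $s$ are $p_1/a$, $-(p_1+p_2)/b$ and $p_2/a$. The net changes over the cycle are

$$\Delta s=q(p_1+p_2),\qquad\Delta n=q(p_2^2-p_1^2)/2.\tag{12}$$

Let $r=\min\{s_0,s_e-s_0\}$.

**Rule 2.** If $r>8\varepsilon^3$, execute a *block* of $m$ cycles. With

$$H_i=\delta\min\{2,(b/a)^i,(b/a)^{m-i}\},\qquad Z_i=(a/b)\max\{H_{i-1},H_i\},$$

the $i$-th cycle has slopes given by

$$p_1^2=2(H_{i-1}-Z_i)/q,\qquad p_2^2=2(H_i-Z_i)/q.\tag{13}$$

**Rule 3.** If $r\le8\varepsilon^3$, execute one cycle with $p_1=p_2=a\ell$, where

$$\ell=\min\left\{\sqrt{\delta/K},\ \ \frac r2+\frac\delta4,\ \ \frac{s_e-s_0}{2(1-a/b)}\right\}.\tag{14}$$

A block enlarges the oscillation until it fills the width of the tube, keeps it there, and finally returns the robot to $\rho$. Rule 3 prevents the robot from leaving the tube at the ends of a piece.

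The controller uses the fine mode for $\delta\le\delta_0$ and the coarse mode otherwise. The threshold $\delta_0>0$ depends on $\rho$ and the robot, and is fixed in Section 6.

If $k=\infty$, pivots are made on the spot: $v_r=0$ and $\omega_r=\pm\min\{v_0,At,\sqrt{2AD}\}$, with $D$ the remaining angle. Each piece is then a single guided arc with $w=0$.

## 6. Performance Analysis

**Theorem:** Let $\rho$ be a guidance path and $\theta_0$ any orientation. Consider any robot of Section 3, starting at rest.

**(a) Convergence.** For every $\delta>0$, the controller generates a $\delta$-motion that comes to rest at $\mathbf P_T$ in finite time. This holds for all $\mathbf M$ and $\mathbf d$ allowed in (3). If $k=\infty$, the deviation is zero. If $k<\infty$ and $\rho$ is the HPF trajectory, then $N\le C/\delta$ and $T\le C/\sqrt\delta$ for $\delta\le1$, uniformly over $\theta_0$ and over $\mathbf X_0\neq\mathbf X_T$ in a compact subset of $\Omega$.

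**(b) Cost.** Let $k<\infty$. As $\delta\to0$, the controller achieves

$$N\le\frac{\Theta}{k\delta}+\frac J{\sqrt\delta}+O(\delta^{-2/5}),\qquad\mathcal L\le\frac\Theta k+\Lambda+O(\delta^{1/5}).\tag{15}$$

Its travel time is $O(\delta^{-1/2})$, and $O(\delta^{-1/4})$ if $\Theta=0$. If $\Theta=J=0$, it follows $\rho$ exactly, without reversal and in bounded time.

**(c) Optimality.** Let $k<\infty$. As $\delta\to0$, all $\delta$-motions satisfy

$$N\ge\frac{J-o(1)}{\sqrt\delta},\qquad\mathcal L\ge\Lambda-o(1).\tag{16}$$

If $\Theta>0$, they also satisfy $N\ge c/\delta$. For the dynamic models they satisfy $T\ge c\delta^{-1/4}$ if $J>0$, and $T\ge c\delta^{-1/2}$ if $\Theta>0$.

### 6.1 Guarantees for the controller

The arcs defined above have $dD/d\sigma=-g\chi$ with $\chi\in[1/2,2]$. They also have bounds $|u|\le u_0$ and $|du/d\sigma|\le u_1$. For guided arcs this follows from (10), whose hypotheses are checked in Proposition-4.

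**Proposition-2:** Let $A$ and $v_0\le v_m$ be small enough in terms of $u_0$, $u_1$ and the known bounds in (3). A robot that starts an arc at rest keeps $\boldsymbol\lambda=\boldsymbol\lambda_r$. It ends the arc at rest after time at most $C(D_0+\sqrt{D_0})$, where $D_0$ is the initial value of $D$ and $C$ depends only on $A$ and $v_0$.

*Proof:* Consider first the nominal solution, on which $\boldsymbol\lambda=\boldsymbol\lambda_r$. On it $|\dot v_r|\le2A$ and $|\dot\omega_r|\le2Au_0+u_1v_0^2$. Choose $A$ and $v_0$ so that these bounds imply

$$|\mathbf B^{-1}\mathbf M\dot{\boldsymbol\lambda}_r|_\infty\le(U_m-d_m)/2.$$

The input needed to maintain the nominal solution then lies in $[-U_m,U_m]$, so it is a Filippov solution.

Suppose another solution agrees with it up to some time before the end of the arc. By continuity, $|\mathbf B^{-1}\mathbf M\dot{\boldsymbol\lambda}_r|_\infty<U_m-d_m$ almost everywhere for a short time afterwards. With $\mathbf e=\boldsymbol\lambda-\boldsymbol\lambda_r$ and $\Xi=\frac12\mathbf e^t\mathbf M\mathbf e$,

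$$\dot\Xi=(\mathbf B^t\mathbf e)^t\big(\mathbf U+\mathbf d-\mathbf B^{-1}\mathbf M\dot{\boldsymbol\lambda}_r\big)\le0.$$

Thus $\mathbf e$ remains zero. The pose then solves a locally Lipschitz equation, so the two solutions continue to agree. The same argument covers the FSR, pivots on the spot, and the final rest.

Since $\dot D\le-|v_r|/2$, the three entries of the minimum in (5) are active for total times at most $2D_0/v_0$, $2\sqrt{D_0/A}$ and $4\sqrt{D_0/(2A)}$, respectively. ∎

For straight and circular arcs, $u_1=0$, so their gains are chosen independently of $\rho$. By the Cauchy–Schwarz inequality, $n_a$ arcs with total progress $D_*$ take time at most

$$C\big(D_*+\sqrt{n_aD_*}\big).\tag{17}$$

**Proposition-3:** A pivot through $\beta$ returns to its initial position and stays within $\delta$ of it. It has length $\beta/k$ and at most $\beta/(k\delta)+2$ reversals. For every $\delta>0$, the coarse mode generates a $\delta$-motion with

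$$N\le\frac{\pi+\tau(\rho)}{k\delta}+\frac{2|\rho|}{\delta}+4,\qquad\mathcal L\le|\rho|+\frac{\pi+\tau(\rho)}k.\tag{18}$$

*Proof:* Consider a loop through an angle $\beta'$, with headings running from $-\beta'/2$ to $\beta'/2$. In complex notation its displacement is

$$\frac1k\int g\,e^{i\theta}d\theta=\frac{2\sin(\beta'/2)-4\sin(y/2)}k=0.$$

The loop is closed and has length $\beta'/k\le2\delta$, so it stays within $\delta$ of its start. It has two reversals, and it begins and ends in forward gear. This proves the claims about pivots.

Each chord lies within $\delta/2$ of $\rho$. The total curvature of an inscribed polygon does not exceed that of the curve [14]. Applying this to $\rho$ prolonged by its two end tangents shows that the pivot angles sum to at most $\pi+\tau(\rho)$. There are at most $|\rho|/\delta+2$ pivots, which gives (18). ∎

**Proposition-4:** For small $\delta$, Rules 1–3 take the robot from $(s,n,p)=(0,0,0)$ to $(s_e,0,0)$. It stays within $\delta$ of the piece and has $|u|\le k$. It uses $O(\delta^{-1/2})$ arcs. Its number of reversals and its length are at most

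$$\delta^{-1/2}\int_0^{s_e}j(|\kappa|)\,ds+O(\delta^{-2/5})\quad\text{and}\quad\int_0^{s_e}\max\{1,|\kappa|/k\}\,ds+O(\delta^{1/5}).$$

*Proof:* Rule 1 follows the piece exactly, with $u=\kappa$. For the other rules take $\varepsilon^2\le k/2$. Then

$$\varepsilon^2\le a\le K,\qquad k\le b\le2K,\qquad b-a=2(k-\varepsilon^2)\ge k.$$

In particular $b/a\ge1+k/K$ and $1-a/b\ge k/(2K)$.

*Containment of a block.* Call $n+\delta$ the height. Consecutive $H_i$ differ by a factor of at most $b/a$. Hence $Z_i\le\min\{H_{i-1},H_i\}$, and the slopes in (13) are real. By (12), the $i$-th cycle goes from height $H_{i-1}$ to height $H_i$. Since $H_0=H_m=\delta$, the block ends at $n=p=0$.

The three arcs of the cycle are concave parabolas with apex heights $H_{i-1},Z_i,H_i$, all at most $2\delta$. Their lowest points are at the two reversals. If $H$ is the apex height of the adjacent forward arc, the height at a reversal is

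$$H-\frac{p^2}{2a}=\frac{Z_i-(a/b)H}{1-a/b}\ge0.$$

Therefore $|n|\le\delta$ and $p^2\le4a\delta$ throughout.

Each forward arc covers at most $2\sqrt{\delta/a}\le2\varepsilon^4$ in $s$, and the backward travel is smaller than the forward travel. The block thus stays in $|s-s_0|\le4m\varepsilon^4\le8\varepsilon^3$. This range lies inside the piece.

*Containment under Rule 3.* The cycle returns to $n=p=0$. It has $|n|\le a\ell^2/2\le\delta/2$ and $|p|\le\sqrt{K\delta}$. Also $|s-s_0|\le2\ell\le r+\delta/2$, so $s\in[-\delta/2,s_e+\delta/2]$. Its distance from the piece is therefore at most $\delta$. Its advance is $2\ell(1-a/b)\le s_e-s_0$, with equality when the third entry of (14) is the minimum.

*Steering limit.* Under both rules $\kappa(s)=\kappa_0+O(\varepsilon^3)$. By (10) and (11),

$$u=g(k-\varepsilon^2)+O(\varepsilon^3).$$

Hence $|u|\le k$ for small $\delta$.

*Reversals under Rule 3.* A cycle that does not finish the piece advances by at least $c\min\{\sqrt\delta,2r+\delta\}$. Near the first end, it advances by $c\sqrt\delta$ or multiplies $2r+\delta$ by at least $1+c$. Near the last end, it advances by $c\sqrt\delta$ or multiplies $2r+\delta$ by at most $1-c$. Since $r\le8\varepsilon^3$, there are $O(\varepsilon^3/\sqrt\delta+\log(1/\delta))=O(\varepsilon^{-2})$ such cycles.

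*Reversals in blocks.* Because $b/a\ge1+k/K$, all but $C$ cycles of a block have $H_{i-1}=H_i=2\delta$. For these, $p_1=p_2=2\sqrt{a\delta}$. By (12), the advance $\Delta$ of the block satisfies

$$\Delta\ge(m-C)\,\frac{8(k-\varepsilon^2)\sqrt\delta}{b\sqrt a}.$$

The block has at most $2m$ reversals, and

$$2m\sqrt\delta\le(1+C\varepsilon)\frac{b\sqrt a}{4(k-\varepsilon^2)}\,\Delta\le\int_{s_0}^{s_0+\Delta}\big(j(|\kappa|)+C\varepsilon\big)\,ds.$$

The last step uses $\sqrt a\le\sqrt{(|\kappa(s)|-k)_+}+C\varepsilon$ on the range of the block.

The intervals of advance have disjoint interiors. Summing over blocks gives the reversal bound, since $\varepsilon/\sqrt\delta=\delta^{-2/5}$. It also shows that there are $O(\delta^{-1/2})$ cycles. Rule 1 is never applied twice in succession, so the process ends at $s_e$ after $O(\delta^{-1/2})$ arcs.

*Length.* The total travel in $s$ during a cycle equals its advance multiplied by

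$$\frac{b+a}{b-a}=\frac{\kappa_0}{k-\varepsilon^2}=\max\{1,|\kappa(s)|/k\}+O(\varepsilon^2).$$

Together with (10), this gives the length bound. ∎

### 6.2 Limits that apply to every controller

Throughout this subsection $\delta$ is small. Let $I=[s_1,s_2]$ lie in the interior of a piece. Since $\rho$ is simple, the strip $s\in I$, $|n|\le\delta$ separates $\mathbf X_0$ from $\mathbf X_T$ in the $\delta$-neighborhood of $\rho$. Every $\delta$-motion therefore contains a *passage* over $I$: a part that goes from $s=s_1$ to $s=s_2$ with $s_1<s<s_2$ in between.

Passages over intervals with disjoint interiors do not overlap. By (7), a passage has length at least $(1-K\delta)|I|$, and $\alpha$ changes by at most $k+2K$ per unit distance.

Fix $\eta\in(0,1)$. Call a pose *$\eta$-transversal* if $|\sin\alpha|\ge\eta$ relative to every piece within distance $\sqrt\delta$ of it. There are at most two such pieces.

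**Proposition-5:** In a $\delta$-motion:

1. A stroke that contains an $\eta$-transversal pose has length at most $8\delta/\eta$.
2. If $|\kappa|\ge\kappa_I>k$ on $I$, a stroke within a passage over $I$ has length at most $(4+o(1))\sqrt{\delta/(\kappa_I-k)}$.

*Proof:* For the first claim, take any part of the stroke that contains the pose and has length at most $\sqrt\delta/2$. Each of its points is within $\delta$ of one of the nearby pieces. Relative to each of them, $|\sin\alpha|\ge\eta/2$ on this part. Thus $n$ is monotone with slope at least $\eta/2$ in absolute value, and $|n|\le\delta$ holds over a length of at most $4\delta/\eta$. The part has length at most $8\delta/\eta$. This is less than $\sqrt\delta/2$, so the same bound holds for the whole stroke.

For the second claim, assume $\kappa\ge\kappa_I$ by symmetry. Suppose there is a stroke of length $\ell=C_1\sqrt\delta$, with $C_1>4/\sqrt{\kappa_I-k}$ fixed. The mean value theorem gives a point on it with $|\sin\alpha|\le2\delta/\ell$. Hence $\sin\alpha=O(\sqrt\delta)$ on the entire stroke. By (7), almost everywhere,

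$$\frac{d^2n}{d\sigma^2}=u\cos\alpha-\frac{\kappa\cos^2\alpha}h\le-(\kappa_I-k)+O(\delta).$$

The midpoint value of $n$ then exceeds the mean of its end values by at least $(\kappa_I-k-O(\delta))\ell^2/8>2\delta$. This contradicts $|n|\le\delta$. ∎

**Proposition-6:** Every $\delta$-motion has $N\ge(J-o(1))/\sqrt\delta$.

*Proof:* Let $\kappa\ge\kappa_I>k$ on $I$; negative curvature is symmetric. Let $N_I$ count the reversals in a passage over $I$. We show that

$$\liminf_{\delta\to0}\sqrt\delta\,N_I\ge j(\kappa_I)|I|.\tag{19}$$

It suffices to consider a sequence of motions along which $\sqrt\delta\,N_I$ is bounded.

By Proposition-5, the passage covers a distance of at most $8(N_I+1)\delta/\eta\to0$ in $\eta$-transversal poses. A single pose with $|\sin\alpha|\ge2\eta$ would force this distance to be at least $\min\{|I|/2,\eta/(k+2K)\}$. Since $\eta$ is arbitrary, $\alpha$ stays within $o(1)$ of one multiple of $\pi$. Consequently $|ds|=(1+o(1))|d\sigma|$, and $s$ increases and decreases on alternate maximal strokes.

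Let $S_+$ and $S_-$ be the total increase and decrease of $s$. The heading changes by $\int_I\kappa\,ds+o(1)$, and it turns by at most $k$ per unit distance. Therefore

$$S_+-S_-=|I|,\qquad k(1+o(1))(S_++S_-)\ge\kappa_I|I|-o(1).$$

It follows that $S_+\ge(\kappa_I+k)|I|/(2k)-o(1)$. By the second part of Proposition-5, the number of maximal strokes on which $s$ increases is at least

$$(1-o(1))\,\frac{(\kappa_I+k)|I|}{2k}\cdot\frac{\sqrt{\kappa_I-k}}{4\sqrt\delta}.$$

Two reversals separate consecutive such strokes. This proves (19).

Now sum (19) over finitely many intervals with disjoint interiors, taking $\kappa_I=\min_I|\kappa|$. The resulting lower Riemann sums approximate $J$ arbitrarily well. ∎

**Proposition-7:** Every $\delta$-motion has $\mathcal L\ge\Lambda-o(1)$.

*Proof:* It suffices to consider motions of bounded length. Take $I$ with $K|I|\le\pi/2$ and fix $\eta$. Wherever $|\sin\alpha|\ge\eta$, equation (7) gives

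$$\frac d{d\sigma}(s-n\cot\alpha)=\Big(\frac1h-1\Big)\cos\alpha+\frac n{\sin^2\alpha}\frac{d\alpha}{d\sigma}=O(\delta/\eta^2).$$

So $s$ changes by only $O(\delta)$ on any part of the passage where $|\sin\alpha|\ge\eta$ throughout.

The passage thus has poses with $|\sin\alpha|\le\eta$ at $s=s_1+O(\delta)$ and at $s=s_2-O(\delta)$. Modulo $\pi$, their headings differ by at least $|\int_I\kappa\,ds|-2\arcsin\eta-O(\delta)$. Letting $\delta\to0$ and then $\eta\to0$ shows that the lower limit of the passage length is at least

$$\max\Big\{|I|,\ k^{-1}\Big|\int_I\kappa\,ds\Big|\Big\}.$$

Summing over intervals and refining the partition gives $\Lambda$. ∎

**Proposition-8:** If $\Theta>0$, there are $\eta,c>0$ such that every $\delta$-motion covers a distance of at least $c$ in $\eta$-transversal poses.

*Proof:* Suppose first that $\rho$ has no corner. Then $\alpha$ is defined along the entire motion. Its distance from $2\pi\mathbb Z$ goes from $|\Delta\theta_0|\in(0,\pi]$ to zero at a bounded rate per unit length. It therefore lies between $|\Delta\theta_0|/3$ and $2|\Delta\theta_0|/3$ over a length bounded below. Take $\eta=\sin(|\Delta\theta_0|/3)$.

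Suppose now that $\rho$ has a corner with directions $\psi_-$ and $\psi_+$. Let $\beta>0$ be their distance modulo $\pi$, and take $\eta=\sin(\beta/12)$. Choose a sub-arc centered at the corner, so short that on each side the direction stays within $\beta/24$ of the corresponding $\psi_\pm$. The motion contains a crossing of the tube around this sub-arc. That crossing contains passages over the first and last quarters of the sub-arc.

If either passage is $\eta$-transversal throughout, the claim follows. Otherwise the crossing contains one heading within $\beta/6$ of $\psi_-$ and one within $\beta/6$ of $\psi_+$, modulo $\pi$. Between them, the distance of $\theta$ from $\psi_-$ modulo $\pi$ lies in $[\beta/3,2\beta/3]$ over a length of at least $\beta/(3k)$. These headings are at least $\beta/3$ from both $\psi_-$ and $\psi_+$, so the poses are $\eta$-transversal. ∎

### 6.3 Proof of the theorem

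Propositions 2–4 give the $\delta$-motion in (a). For $k=\infty$, Proposition-2 shows that the robot never leaves $\rho$.

All pivots and cycles begin and end in forward gear, so joining them adds no reversals. Summing Propositions 3 and 4 gives (15). The time bounds in (b) follow from (17), because the total progress is bounded, guided arcs number $O(\delta^{-1/2})$, and circular arcs number $O(\delta^{-1})$. If $\Theta=J=0$, Rule 1 covers all of $\rho$ in one arc.

It remains to prove the uniform bounds in (a). In the coarse mode they follow from Proposition-1, (17) and (18). For the fine mode, choose $\delta_0$ so small that Proposition-4 applies and, for all $\delta\le\delta_0$:

- the guided arcs contribute at most $\delta^{-1}$ reversals and take time at most $\delta^{-1/2}$;
- there are at most $\delta^{-1}$ pivots.

The pivots have total angle $\Theta\le\pi+\tau(\rho)$ and use gains independent of $\rho$. Propositions 1 and 3, with (17), then give the uniform bounds.

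Propositions 6 and 7 give (16). If $\Theta>0$, Propositions 5 and 8 give $8(N+1)\delta/\eta\ge c$, and hence $N\ge c'/\delta$.

In a dynamic model, $v$ is continuous and $|\dot v|\le A_m$ for some constant $A_m$. At distance $\ell$ after the most recent rest, the speed is at most $\sqrt{2A_m\ell}$.

If $J>0$, choose $I$ on which $|\kappa|>k$. By Proposition-5, the speed is $O(\delta^{1/4})$ on the passage over $I$, except possibly on an initial part of length $O(\sqrt\delta)$. Thus $T\ge c\delta^{-1/4}$.

If $\Theta>0$, the speed is $O(\delta^{1/2})$ at every $\eta$-transversal pose. Proposition-8 then gives $T\ge c\delta^{-1/2}$. ∎

## 7. A Worked Example

Let $\Omega$ be the unit disc, written in the complex coordinate $z$, and let

$$V=1+\log\left|\frac{z-1/2}{1-z/2}\right|.$$

Start at $z_0=\frac54+\frac34e^{3\pi i/4}$, aligned with the field. The HPF trajectory is a circular arc with $|\kappa|=4/3$ and length $3\pi/16$. For a car with $k=1/3$,

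$$\Theta=0,\qquad J=15\pi/64,\qquad\Lambda=3\pi/4.$$

This car cannot follow the trajectory exactly. As $\delta\to0$, the controller makes $(15\pi/64+o(1))\delta^{-1/2}$ reversals and drives a distance that tends to $4|\rho|$. No controller can lower either constant. By comparison, the chords and pivots of the coarse mode use at least $(3\pi/4)\delta^{-1}$ reversals.

## 8. Conclusions

Convergence with arbitrarily small deviation from an HPF trajectory does not require a fully invertible actuation stage. A robot that can reverse achieves it in finite time from every initial pose at rest, including poses whose gradient line runs into a saddle. It does so despite a steering lock, a torque limit, unknown inertia and bounded actuator noise. For a trajectory without corners and an aligned start, the leading constants of the minimal number of reversals and the minimal length are $J$ and $\Lambda$, and one controller attains both.

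The result has limits. Unlike the law of [1], the controller has memory and uses advance information about the guidance path. The analysis assumes exact measurements, no slip, an ideal relay, and no bound on the steering rate of the FSR. The deviation refers to the robot's reference point. The threshold $\delta_0$ is conservative, and above it only the coarse bounds are claimed. For corners and misaligned starts, and for travel time, the optimal order is determined but the optimal constant remains open.
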